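\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\C{\mathcal{C}}
\def\wA{\widehat{A}}
\def\wG{\widehat{G}}
\def\ww{\widehat{w}}

\title{Sharp sparsification of unweighted undirected networks for all walk counts and all Katz parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Katz centrality, total communicability and related measures are built from the numbers of walks that leave each node, and they are cheapest to compute on sparse networks. We ask how many edges of a network are needed to reproduce all of them at once. We prove that every unweighted undirected graph on $n$ nodes has a reweighted subgraph with $O(n^{3/2})$ edges that preserves the walk count from every node, for every length, to relative error $\exp(-n^{1/4})$. The same subgraph therefore preserves every Katz score, at every admissible positive parameter, to that relative error. It preserves the spectral radius and eigenvector centrality exactly. The order $n^{3/2}$ is optimal, already for approximating Katz scores within a factor of $2$ at every parameter. If only the Katz rankings are required, and any real matrix with any real parameter may be used (for instance a sparse complement with a negative parameter), then $\Omega(n^{3/2}/\log n)$ nonzero entries can still be necessary. The upper bound extends to undirected graphs with bounded weight ratio, and becomes $O(n\log(n/\varepsilon))$ for relative error $\varepsilon$ when, in addition, all degrees are of order $n$. With arbitrary weights, or with directed edges, preserving all walk counts can require $\Omega(n^2)$ edges. Our results concern the existence of these subgraphs, not the time needed to find them.
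\end{abstract}

\textbf{Keywords:} Katz centrality, walk-based centrality, dense network, sparsification, eigenvector centrality

\section{Introduction}

Many centrality measures score a node by a weighted count of the walks that start from it. Katz centrality \cite{Katz} and total communicability \cite{BK13} are of this kind, and eigenvector centrality arises from both as a limit \cite{BK15}. The weights depend on a parameter, and the ranking of the nodes can change with it, so one is often interested in a whole family of measures on the same network. The cost of evaluating them grows with the number of edges. It is therefore natural to look for a sparse network that can stand in for a dense one.

Noferini and Wood \cite{NW} found such a substitute for unweighted networks that miss only $O(n)$ of their possible edges. The complement graph, used with a negative parameter, gives the Katz ranking for every admissible value of the original parameter. For weighted networks they proposed to discard the light edges of the complement, and they gave a sufficient condition for the ranking to survive. They also pointed out that this condition may be incompatible with sparsity. Their work leads to a general question. If nothing is assumed about the density of a network, how sparse can a single substitute be that is valid for all parameters?

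We answer this question for unweighted undirected networks, and the answer is $n^{3/2}$ edges. After recalling some background and earlier work in Section \ref{sec:background}, we prove the upper bound in Section \ref{sec:upper}. Theorem \ref{thm:main} and Corollary \ref{cor:main} give a reweighted subgraph with $O(n^{3/2})$ edges that preserves the walk count from \emph{every node}, for \emph{every length}, to relative error $\exp(-n^{1/4})$. No spectral gap is assumed. The proof also covers undirected graphs with weights in $[\omega,1]$, with a bound that depends on $\omega$. Its main ingredient, Proposition \ref{prop:rank}, says that the walk counts of the nodes in the $D$-core lie, up to a small relative error in each term, in a space of sequences of dimension about $n/D$.

Section \ref{sec:lower} contains the lower bounds. Theorem \ref{thm:lower} shows that $\Omega(n^{3/2})$ edges can be necessary for Katz centrality alone. Up to a logarithmic factor, it shows the same for every method that reads the ranking from a Katz vector of one fixed sparse matrix, which includes the methods of \cite{NW}. Theorem \ref{thm:quadratic} shows that neither the restriction on the weights nor undirectedness can be dropped. The Katz parameters used in these lower bounds are extremely close to their upper limit. This is unavoidable: by Proposition \ref{prop:range}, a nearly linear number of edges suffices on any range of parameters in which the Katz scores are polynomially bounded.

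\section{Background material}\label{sec:background}

A weighted graph $G$ on the nodes $V=[n]$ is identified with its non-negative adjacency matrix $A$. It is \emph{undirected} if $A=A^T$, and \emph{unweighted} if all entries of $A$ are $0$ or $1$. Loops are allowed. We write $e$ for the vector of ones, $\rho(A)$ for the spectral radius, $A_F$ for the principal submatrix on $F\subseteq V$, and $A_{F,U}$ for the submatrix with rows in $F$ and columns in $U$. Inequalities and absolute values of vectors are entrywise. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\asymp$ are absolute.

\begin{definition}
The \emph{walk counts} of $G$ are the vectors $w(k)=A^ke$, $k\geq0$. A \emph{walk-based centrality} is a convergent sum $\sum_{k\ge0}c_kw(k)$ with all $c_k\geq0$.
\end{definition}

The choice $c_k=t^k$, with $0<t<\rho(A)^{-1}$, gives the Katz vector $x(t)=(I-tA)^{-1}e$. The choice $c_k=\beta^k/k!$, with $\beta>0$, gives the total communicability $\exp(\beta A)e$.

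\begin{definition}
A \emph{reweighted subgraph} $\wG$ of $G$ is a graph on $V$ whose adjacency matrix $\wA\geq0$ vanishes wherever $A$ does. We require it to be undirected if $G$ is. We denote its walk counts by $\ww(k)$ and its Katz vector by $\widehat x(t)$. We call $\wG$ an \emph{$\varepsilon$-walk sparsifier} of $G$ if
\[
|\ww(k)-w(k)|\leq\varepsilon\, w(k)\qquad\text{for all } k\geq0 .
\]
\end{definition}

If $v$ is any walk-based centrality of $G$, and $\widehat v$ is the corresponding one of an $\varepsilon$-walk sparsifier, then $|\widehat v-v|\leq\varepsilon v$. In particular the two rankings coincide whenever the relative gap $\min_{i\neq j}|v_i-v_j|/\max_iv_i$, which is the quantity used in \cite{NW}, exceeds $2\varepsilon$.

\begin{definition}[cf.\ \cite{Seidman}]
The \emph{$D$-core} of an undirected graph is the largest set $\C\subseteq V$ such that $\sum_{j\in\C}A_{ij}\geq D$ for all $i\in\C$.
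\end{definition}

By induction, $w_v(k)\geq D^k$ for all $v\in\C$. The core is what remains after repeatedly deleting a node whose current weighted degree is less than $D$. Hence, if all edge weights are at least $\omega$, at most $nD/\omega$ edges have an endpoint outside $\C$.

We use two classical results. The first is \emph{Carath\'eodory's theorem}: if a system of $N$ linear equations has a non-negative solution, then it has one with at most $N$ nonzero entries. The second is \emph{Warren's theorem} \cite{Warren}: if $N\geq p$, then $N$ real polynomials of degree at most $d$ in $p$ variables attain at most $(11dN/p)^p$ sign patterns in $\{+,-\}^N$.

Let us compare our problem with earlier work. For one value of $t$, Katz centrality can be approximated in time nearly linear in the number of edges \cite{AJSS}. Spectral sparsifiers \cite{ST,BSS} approximate the Laplacian quadratic form with $O(n/\varepsilon^2)$ edges. Their unit-circle and singular-value refinements \cite{AKMPSV,LWZ,Anand} also control all powers of the random walk matrix. These guarantees are in norm, and the size bounds become trivial for $\varepsilon\leq n^{-1/2}$. They do not control the entries of $A^ke$ in the relative sense, since these entries can differ from one another by exponentially large factors. The effect of sparsification on centrality rankings has been studied experimentally in \cite{Chen,PCR}; see also \cite{FJZBM} for sparsification aimed at network dynamics.

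The closest method that we know is that of Babecki, Steinerberger and Thomas \cite{BST}, who preserve selected Laplacian eigenpairs exactly through constraints on the edge weights. Lau, Wang and Zhou \cite{LWZ} combine general linear constraints with spectral approximation. We also impose linear constraints, and this step is standard: prescribing $\wA y=Ay$ for $q$ vectors $y$ costs at most $nq$ edges. The difficulty is that the vectors $w(k)$ can span all of $\R^n$. The idea of keeping the edges at nodes of degree below $\sqrt n$ is familiar from the construction of additive spanners \cite{ACIM}. To our knowledge, no $o(n^2)$ bound for walk sparsifiers of general unweighted undirected graphs was known.

\section{Preserving all walk counts on a reweighted subgraph}\label{sec:upper}

\subsection{Undirected graphs}

As in \cite{NW}, we normalize the weights to be at most $1$.

\begin{theorem}\label{thm:main}
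Let $G$ be an undirected graph on $n$ nodes whose edge weights lie in $[\omega,1]$, with $\omega>0$. Let $0<\varepsilon\leq1$, let $1\leq D\leq n$, and put $\Lambda=\log(2n/\varepsilon)+\log\log(3/\omega)$. Then $G$ has an $\varepsilon$-walk sparsifier that differs from $G$ only on edges inside the $D$-core, and that keeps only
\[
O\left(\frac{n^2}{D}+n\sqrt{\frac nD}\;\Lambda\right)
\]
of those edges. It has the same connected components as $G$ and, on each of them, the same spectral radius and the same Perron vector.
\end{theorem}

\begin{corollary}\label{cor:main}
The sparsifier in Theorem \ref{thm:main} can be chosen so that its total number of edges is
\begin{enumerate}
\item[(a)] $O(n^{3/2})$, if $G$ is unweighted and $\varepsilon\geq\exp(-n^{1/4})$;
\item[(b)] $O(n^{3/2}\omega^{-1/2}+n^{5/4}\omega^{-1/4}\Lambda)$, in general;
\item[(c)] $O(n/\delta+n\Lambda/\sqrt\delta)$, if every weighted degree is at least $\delta n\geq1$.
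\end{enumerate}
\end{corollary}

\begin{proof}
For (b), take $D=\sqrt{\omega n}$ and add the at most $nD/\omega$ edges that leave or avoid the core. If $\omega n<1$, then the bound exceeds $n^2$ and $\wG=G$ will do. Part (a) is the case $\omega=1$. For (c), take $D=\delta n$, so that the core is $V$.
\end{proof}

The proof of Theorem \ref{thm:main} uses an elementary count of eigenvalues and a low-rank property of walk counts.

\begin{lemma}\label{lem:count}
Let $A$ be symmetric with entries in $[0,1]$, let $F\subseteq V$, and suppose that $\rho(A_F)\leq\lambda$, where $\lambda>0$. Then, for $c>0$, the matrix $A_F$ has at most $c^2n/\lambda$ eigenvalues of modulus at least $\lambda/c$.
\end{lemma}

\begin{proof}
The sum of the squared eigenvalues is $\sum_{i,j\in F}A_{ij}^2\leq e^TA_Fe\leq\lambda n$.
\end{proof}

\begin{proposition}\label{prop:rank}
Let $A$ be symmetric with entries in $[0,1]$, let $1\leq D\leq n$, and let $0<\eta<1$. There is a linear space $\mathcal S$ of real sequences, with
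\[
\dim\mathcal S=O\left(\frac nD+\sqrt{\frac nD}\,\log\frac{2n}{\eta}\right),
\]
such that for every node $v$ of the $D$-core some $y_v\in\mathcal S$ satisfies
\[
|y_v(k)-w_v(k)|\leq\eta\,w_v(k)\qquad\text{for all }k\geq0 .
\]
\end{proposition}

We postpone the proof of Proposition \ref{prop:rank} to Subsection \ref{sec:rank}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The components can be treated separately, and those that do not meet the core are left unchanged. So we assume that $G$ is connected and that its $D$-core $\C$ is not empty. Then $D\leq\rho\leq n$, where $\rho=\rho(A)$. Set
\[
\xi=\frac{\varepsilon}{20},\qquad T=\left\lceil n\log_2\frac n\omega+\log_2\frac{\sqrt n}{\xi}\right\rceil,\qquad \eta=\frac{\xi}{T},
\]
and note that $\log(2n/\eta)=O(\Lambda)$. Take the sequences $y_v$, $v\in\C$, from Proposition \ref{prop:rank}, and put $y_v=w_v$ for $v\notin\C$. This defines vectors $y(k)\in\R^n$ with $|y(k)-w(k)|\leq\eta w(k)$. Their restrictions to $\C$ span a space of dimension at most $\dim\mathcal S$. Let $\mathcal E$ be the span of the eigenvectors of $A$ whose eigenvalues have modulus at least $\rho/2$. By Lemma \ref{lem:count}, $\dim\mathcal E\leq4n/\rho\leq4n/D$.

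\emph{Choice of the weights.} Fix a spanning tree of $G$. Our unknowns are the weights of the edges inside $\C$ that are not in the tree; all other weights are unchanged. We require
\begin{equation}\label{eq:constraints}
\wA y(k)=Ay(k)\quad(k\geq0),\qquad\qquad \wA p=Ap\quad(p\in\mathcal E).
\end{equation}
Since $\wA-A$ is supported on $\C\times\C$, these conditions amount to at most $n(\dim\mathcal S+\dim\mathcal E)$ linear equations. The original weights are a non-negative solution. Carath\'eodory's theorem now gives a solution $\wA$ with the stated number of edges. The graph $\wG$ is connected, and the positive Perron vector of $A$ lies in $\mathcal E$. Hence it is also the Perron vector of $\wA$, and $\rho(\wA)=\rho$.

\emph{Walks of length at most $T$.} Both matrices are non-negative, so
\[
(1-\eta)\wA w(k)\leq\wA y(k)=Ay(k)\leq(1+\eta)w(k+1).
\]
Likewise $(1+\eta)\wA w(k)\geq(1-\eta)w(k+1)$. With $\beta=(1+\eta)/(1-\eta)$, induction on $k$ gives
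\begin{equation}\label{eq:short}
\beta^{-k}w(k)\leq\ww(k)\leq\beta^kw(k).
\end{equation}

\emph{Longer walks.} Let $p$ be the Perron vector, scaled to have largest entry $1$. Along every edge we have $\rho p_i\geq\omega p_j$, so $p_i\geq(\omega/n)^n$ for all $i$. Thus $w(T)\geq A^Tp\geq\rho^T(\omega/n)^ne$, where in this paragraph the superscript $T$ denotes a power. Let $s$ be the orthogonal projection of $w(T)$ onto $\mathcal E$. Then $\|w(T)-s\|_2\leq\sqrt n(\rho/2)^T$, and the choice of $T$ yields
\[
(1-\xi)w(T)\leq s\leq(1+\xi)w(T).
\]
The space $\mathcal E$ is invariant under $A$, and $\wA=A$ on it. Hence $\wA^js=A^js$ for every $j\geq0$. Using \eqref{eq:short} and non-negativity once more,
\[
\ww(T+j)\leq\beta^T\wA^jw(T)\leq\frac{\beta^T}{1-\xi}\wA^js=\frac{\beta^T}{1-\xi}A^js\leq\beta^T\,\frac{1+\xi}{1-\xi}\,w(T+j).
\]
The same argument gives the lower bound with the reciprocal factor. The logarithm of this factor is at most $3\eta T+3\xi=0.3\,\varepsilon$. Together with \eqref{eq:short}, this proves that $|\ww(k)-w(k)|\leq\varepsilon w(k)$ for all $k$.
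\end{proof}

\begin{remark}
Theorem \ref{thm:main} has no analogue that also preserves closed walks. Let $i$ have degree $d_i$ in an unweighted undirected graph. If $(\wA e)_i\geq(1-\varepsilon)d_i$ and $(\wA^2)_{ii}\leq(1+\varepsilon)d_i$, then the Cauchy--Schwarz inequality shows that at least $(1-\varepsilon)^2d_i/(1+\varepsilon)$ edges at $i$ have been kept.
\end{remark}

\subsection{Walk counts on the core have low rank}\label{sec:rank}

On the core we have $w_v(k)\geq D^k$, so eigenvalues of modulus below $D/2$ soon become negligible. However, there can be of order $n^2/D^2$ eigenvalues above this level, and keeping all of them would lead to $n^{5/3}$ edges. We do better by sorting the nodes according to the growth rate of their walk counts, and using a different spectral cutoff for each rate.

\begin{lemma}\label{lem:peel}
For every $F\subseteq V$ and $\lambda>0$ there is $F'\subseteq F$ such that $\rho(A_{F'})\leq\lambda$, and $w_v(k)\geq\lambda^k$ for all $v\in F\setminus F'$ and all $k\geq 0$.
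\end{lemma}

\begin{proof}
Suppose that $\mu=\rho(A_F)>\lambda$. Take a non-negative eigenvector $p$ of $A_F$ for $\mu$, with largest entry $p_v=1$, and extend it by zero. Then $w(k)\geq A^kp\geq\mu^kp$, so $w_v(k)\geq\lambda^k$. Delete $v$ from $F$ and repeat. (The empty matrix has spectral radius $0$.)
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rank}]
\emph{Levels.} Let $\lambda_l=n/2^l$ and $h=\lfloor\log_2(n/D)\rfloor$, so that $D\leq\lambda_h<2D$. Since $\rho(A)\leq\lambda_0$, Lemma \ref{lem:peel} gives sets $V=F_0\supseteq F_1\supseteq\dots\supseteq F_h$ with $\rho(A_{F_l})\leq\lambda_l$. Put $Z_l=F_l\setminus F_{l+1}$ for $l<h$, and $Z_h=F_h\cap\C$. The sets $Z_l$ cover the core $\C$, and
\begin{equation}\label{eq:growth}
w_v(k)\geq(\lambda_l/2)^k\qquad\text{for }v\in Z_l,\ 0\leq l\leq h .
\end{equation}

\emph{Circles and poles.} The interval $[\lambda_l/768,\lambda_l/512]$ contains a point $1/r_l$ whose distance from the modulus of each eigenvalue of $A_{F_l}$ is at least $\lambda_l/(3072(n+1))$. As $A_{F_l}$ is symmetric, it follows that
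\begin{equation}\label{eq:resolvent}
\|(I-zA_{F_l})^{-1}\|_2\leq6(n+1)\leq12n\qquad\text{for }|z|=r_l .
\end{equation}
We also have
\begin{equation}\label{eq:radii}
r_l\lambda_l\geq512,\qquad r_l\leq768,\qquad \tfrac43\leq r_l/r_{l-j}\leq2^{j+1}\quad(1\leq j\leq l).
\end{equation}
Let $q_l(z)=\prod(1-\mu z)$, where the product runs over the eigenvalues $\mu$ of $A_{F_l}$ with $|\mu|>1/r_l$. Let $Q_l=q_0q_1\cdots q_l$. All zeros of $Q_l$ are real and lie in $0<|z|<r_l$. By Lemma \ref{lem:count}, $\deg q_l\leq768^2\,2^l$, and so $\deg Q_h=O(n/D)$. Finally, set
\[
\eta'=\frac{\eta}{h+1},\qquad L=\log_2\frac{2^{16}n^3}{\eta'},\qquad E_l=2^{1+l/2}L,\qquad M_l=\eta'\,2^{8E_l}.
\]

\emph{The induction.} For $l=0,1,\dots,h$ and $v\in Z_l$, we construct a real rational function $X_v(z)=\sum_{k\geq0}y_v(k)z^k$ with the following properties.
\begin{enumerate}
\item[(i)] $Q_lX_v$ is a polynomial of degree less than $\deg Q_l+\lceil E_l\rceil$.
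\item[(ii)] $|y_v(k)-w_v(k)|\leq(l+1)\eta'\,w_v(k)$ for all $k\geq0$.
\item[(iii)] $|X_v(z)|\leq7M_l\,(|z|/r_l)^{E_l}$ whenever $|z|\geq\frac43r_l$.
\end{enumerate}
This suffices. Indeed, by (i), every $X_v$ has the form $g/Q_h$ for a polynomial $g$ of degree less than $\deg Q_h+\lceil E_h\rceil$. We take for $\mathcal S$ the space of Taylor coefficient sequences of all such quotients, and (ii) gives the required accuracy.

Suppose that the construction has been done below level $l$. Write $F=F_l$ and $U=V\setminus F=Z_0\cup\dots\cup Z_{l-1}$; the set $U$ is empty if $l=0$. The generating function $W(z)=\sum_kw(k)z^k$ satisfies $W=e+zAW$, and therefore
\[
W_F=(I-zA_F)^{-1}(e+zA_{F,U}W_U).
\]
We replace $W_U$ by the vector $X_U$ of the functions already constructed, and define
\[
Y=(I-zA_F)^{-1}(e+zA_{F,U}X_U).
\]
The Taylor coefficients of $(I-zA_F)^{-1}zA_{F,U}$ are non-negative. So, by (ii) at the earlier levels, the $k$th Taylor coefficient of $Y_v$ differs from $w_v(k)$ by at most $l\eta'w_v(k)$.

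We claim that
\begin{equation}\label{eq:circle}
|Y_v(z)|\leq M_l\qquad\text{for }v\in F,\ |z|=r_l .
\end{equation}
For $l=0$ this holds because \eqref{eq:resolvent} gives $|Y_v|\leq12n^{3/2}\leq M_0$. For $l\geq1$, we use \eqref{eq:resolvent}, \eqref{eq:radii} and (iii) to obtain
\[
|Y_v(z)|\leq12n^{3/2}\Bigl(1+768\,n\max_{u\in U}|X_u(z)|\Bigr)
\leq2^{16}n^3\,\eta'\max_{1\leq j\leq l}2^{(9+j)E_{l-j}} .
\]
Now $9+j\leq10\cdot2^{(j-1)/2}$, so $(9+j)E_{l-j}\leq10E_l/\sqrt2<7.5E_l$. Moreover, $2^{16}n^3\leq2^L\leq2^{E_l/2}$. This proves \eqref{eq:circle}.

Fix $v\in Z_l$. By (i) at the earlier levels and the definition of $q_l$, the function $Q_lY_v$ has no pole in the closed disc $|z|\leq r_l$. Write $Y_v=P+R$, where $P$ is the sum of the principal parts of $Y_v$ at its poles in this disc. Then $Q_lP$ is a real polynomial of degree less than $\deg Q_l$, and $R=\sum_kR_kz^k$ is analytic on the closed disc. Since $P$ is analytic for $|z|\geq r_l$ and vanishes at infinity, Cauchy's formula gives
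\[
R_k=\frac1{2\pi\mathrm i}\oint_{|\zeta|=r_l}\frac{Y_v(\zeta)}{\zeta^{k+1}}\,d\zeta,\qquad
P(z)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=r_l}\frac{Y_v(\zeta)}{z-\zeta}\,d\zeta\quad(|z|>r_l).
\]
By \eqref{eq:circle}, we conclude that $|R_k|\leq M_lr_l^{-k}$, and that $|P(z)|\leq3M_l$ for $|z|\geq\frac43r_l$. We define
\[
X_v(z)=P(z)+\sum_{0\leq k<E_l}R_kz^k .
\]
Property (i) is clear. Property (iii) holds because $\sum_{0\leq k<E}a^k\leq4a^E$ for $a\geq4/3$. For (ii), the coefficients of $X_v$ and $Y_v$ agree when $k<E_l$. When $k\geq E_l$, by \eqref{eq:growth} and \eqref{eq:radii}, they differ by at most
\[
M_lr_l^{-k}\leq M_l\,2^{-8k}(\lambda_l/2)^k\leq\eta'w_v(k).
\]
This completes the induction.
\end{proof}

\subsection{A restricted range of Katz parameters}

The problem is much easier if we only ask for Katz centrality, and keep $t$ away from $\rho(A)^{-1}$. The following observation is a direct combination of Carath\'eodory's theorem with rational interpolation. It allows directed edges and arbitrary weights.

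\begin{proposition}\label{prop:range}
Let $A\geq0$, let $0<t_*<\rho(A)^{-1}$, let $\kappa\geq\max\{2,\|x(t_*)\|_\infty\}$, and let $0<\varepsilon\leq1$. There is a reweighted subgraph with $O(n\log\kappa\,\log(\kappa/\varepsilon))$ edges such that $t_*\rho(\wA)<1$ and $|\widehat x(t)-x(t)|\leq\varepsilon x(t)$ for all $0\leq t\leq t_*$.
\end{proposition}

\begin{proof}
Rescale $A$ so that $t_*=1$. Put $r=1+1/(2\kappa)$ and $m=\lceil\log_2(4\kappa^2/\varepsilon)\rceil$. The map $s\mapsto r\tanh s$ sends $[0,S]$ onto $[0,1]$, where $S=\frac12\log(4\kappa+1)>1$. Choose $O(mS)$ equally spaced points $s_a\in[0,S]$, including both ends, with spacing at most $1/(2m)$. Let $t_a=r\tanh s_a$. Carath\'eodory's theorem gives a reweighted subgraph with $O(nmS)$ edges such that $\wA x(t_a)=Ax(t_a)$ for all $a$.

In particular, $\wA x(1)=x(1)-e\leq(1-1/\kappa)x(1)$. Thus $\rho(\wA)<1$, and $\widehat x(t_a)=x(t_a)$ for all $a$. Also, $w(k)$ and $\ww(k)$ are at most $\kappa(1-1/\kappa)^ke$. Each entry of $\widehat x(z)-x(z)$ is therefore analytic and bounded by $4\kappa^2$ on $|z|\leq r$, and it vanishes at every $t_a$. Dividing by the Blaschke product with these zeros and applying the maximum principle, we see that its modulus at $t=r\tanh s$ is at most $4\kappa^2\prod_a|\tanh(s-s_a)|$. For $s\in[0,S]$, at least $m$ factors are at most $1/2$. So the error is at most $\varepsilon$, while $x(t)\geq e$.
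\end{proof}

\section{Networks that cannot be sparsified}\label{sec:lower}

We prove lower bounds for two kinds of substitute. The second is deliberately very permissive.

\begin{definition}
A \emph{Katz subgraph} of $G$ is a reweighted subgraph such that, for all $0<t<\rho(A)^{-1}$, we have $t\rho(\wA)<1$ and $\frac12x(t)\leq\widehat x(t)\leq2x(t)$.

A \emph{ranking surrogate} of $G$ is a real square matrix $B$, indexed by a set that contains $V$, with the following property. For every $0<t<\rho(A)^{-1}$ there is $s\in\R$ such that $I-sB$ is invertible and $v=(I-sB)^{-1}e$ satisfies $v_i>v_j$ whenever $i,j\in V$ and $x_i(t)\geq100\,x_j(t)$.
\end{definition}

An $\varepsilon$-walk sparsifier with $\varepsilon\leq1/2$ is a Katz subgraph. A ranking surrogate may have new edges, new nodes and negative weights, and its parameter may depend on $t$ in any way. A complement or thresholded complement that recovers the Katz ranking for every $t$, as in \cite{NW}, is a ranking surrogate.

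\begin{theorem}\label{thm:lower}
For all large $n$ there is an unweighted undirected graph on $n$ nodes, without loops, all of whose Katz subgraphs have $\Omega(n^{3/2})$ edges, and all of whose ranking surrogates have $\Omega(n^{3/2}/\log n)$ nonzero entries.
\end{theorem}

Together with Corollary \ref{cor:main}, this shows that the worst-case size of a smallest $\varepsilon$-walk sparsifier of an unweighted undirected graph is $\Theta(n^{3/2})$, throughout the range $\exp(-n^{1/4})\leq\varepsilon\leq1/2$.

\subsection{Reading edges from Katz rankings}

Our examples contain many edges, each of which dominates the score of one of its endpoints at a suitable parameter.

\begin{definition}
A \emph{probe graph} with $K$ classes is an undirected graph with two disjoint sets of distinguished nodes: \emph{ports}, each of which has a class in $[K]$, and \emph{probes}, which are grouped in pairs. All neighbours of a probe are ports. For each pair and each class, exactly one edge joins the pair to a port of that class. We call it a \emph{probe edge}, and we regard the choice of the probe that receives it as one \emph{bit}.

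The graph is \emph{selective} if, for every $k\in[K]$, there are $z_k>\rho(A)$ and $f>0$ such that $u=(z_kI-A)^{-1}e$ satisfies, for every probe $v$,
\begin{equation}\label{eq:selective}
A_{vc}u_c\geq f\ \text{ if $c$ is a neighbour of $v$ of class $k$},\qquad
1+\sum_{c\text{ not of class }k}A_{vc}u_c\leq\frac f{100}.
\end{equation}
\end{definition}

Note that $z_ku=x(1/z_k)$, and that $z_ku_v=1+\sum_cA_{vc}u_c$.

\begin{lemma}\label{lem:probe}
Consider a probe graph with $n$ nodes, $K$ classes and $N$ probe edges.
\begin{enumerate}
\item[(a)] If it is selective, then every Katz subgraph contains all $N$ probe edges.
\item[(b)] If the $2^N$ graphs obtained by varying the bits are all selective, then one of them has the property that each of its ranking surrogates has at least $c_0N/\log n-K$ nonzero entries, where $c_0>0$ is an absolute constant.
\end{enumerate}
\end{lemma}

\begin{proof}
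(a) Write $\widehat u=(z_kI-\wA)^{-1}e$, so that $\frac12u\leq\widehat u\leq2u$. If $c$ is the neighbour of class $k$ of a probe $v$, then
\[
\tfrac12\wA_{vc}u_c\leq\wA_{vc}\widehat u_c\leq z_k\widehat u_v\leq2z_ku_v\leq2.02\,A_{vc}u_c .
\]
As $k$ is arbitrary, $\wA_{vc}\leq5A_{vc}$ on every probe edge. Suppose that the edge of class $k$ at $v$ has been removed. Then, at the parameter $z_k$, the second part of \eqref{eq:selective} gives $z_k\widehat u_v\leq f/10$. This contradicts $z_k\widehat u_v\geq\frac12z_ku_v\geq f/2$.

(b) At $t=1/z_k$, the probe of a pair that has a neighbour of class $k$ scores at least $100$ times as much as its partner. Hence a ranking surrogate $B$, together with its parameters $s_1,\dots,s_K$ for these values of $t$, determines all $N$ bits.

Suppose that each of the $2^N$ graphs has a surrogate with at most $M$ nonzero entries. We may assume that $M+K\leq N\leq n^2$, as otherwise there is nothing to prove. After deleting or adding extra indices with zero row and column, every surrogate has order $n+2M\leq3n^2$. There are at most $(3n^2)^{2M}$ choices of $M$ positions that contain its nonzero entries. Fix one. The bit of the pair $\{v,v'\}$ and the class $k$ is the sign of the nonzero number
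\[
\det(I-s_kB)\,\bigl([\operatorname{adj}(I-s_kB)e]_v-[\operatorname{adj}(I-s_kB)e]_{v'}\bigr).
\]
This is a polynomial of degree at most $12n^2$ in the $M$ entries and the $K$ parameters. By Warren's theorem, $2^N\leq(3n^2)^{2M}(132\,n^4)^{M+K}$, and the claim follows.
\end{proof}

\subsection{Unweighted graphs}

We use $K$ cliques of the same size. Their spectral radii are separated by exponentially small amounts by attaching paths of different lengths; the convergence of the spectral radius as a pendant path grows goes back to Hoffman \cite{Hoffman}. A second path attenuates the influence of each clique, so that each one dominates in its own range of parameters.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $K$ be large and $d=100K$. For $j\in[K]$, the graph $G_j$ consists of a clique on $d$ nodes and two paths, with $4j$ and $6j$ new nodes. One end of each path is joined to the same node of the clique, which we call the hub. Let $y_j$ be the far end of the longer path, and join it to $K$ ports $c_{j,1},\dots,c_{j,K}$ of class $j$. Add a pair of probes for each $(a,b)\in[K]^2$. For each $j$, join one probe of this pair to $c_{j,a}$. There are $N=K^3$ bits and at most $113K^2$ nodes. We take $K=\lfloor\sqrt{n/113}\rfloor$ and add isolated nodes to reach $n$. By Lemma \ref{lem:probe}, it is enough to prove that the graph is selective for every choice of the bits.

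\emph{Paths.} For $z\in[d-1,d]$, let $q\in(0,1)$ solve $q+1/q=z$. Then $1/d\leq q\leq1/(d-2)$, so $q^m\asymp d^{-m}$ for $0\leq m\leq d$. Let $P_\ell$ be the adjacency matrix of a path on $\ell\leq6K$ nodes. We have $\det(zI-P_\ell)=(q^{-\ell-1}-q^{\ell+1})/(q^{-1}-q)$. It follows that the $(1,\ell)$ entry $a_\ell$ and the $(1,1)$ entry $g_\ell$ of $(zI-P_\ell)^{-1}$ satisfy
\[
a_\ell=\frac{q^\ell(1-q^2)}{1-q^{2\ell+2}}\asymp d^{-\ell},\qquad
q-g_\ell=\frac{q^{2\ell+1}(1-q^2)}{1-q^{2\ell+2}}\asymp d^{-2\ell-1}.
\]
The matrix $(zI-P_\ell)^{-1}$ is non-negative, and its row sums are at most $1/(z-2)$.

\emph{The parameters.} Let
\[
\varphi(z)=z-\frac{d-1}{z-d+2}-2q .
\]
Since $\varphi(d-1)<0$ and $\varphi(d)>1$, there is $z_k\in(d-1,d)$ with $\varphi(z_k)=d^{-8k-1}$. From now on we fix $k\in[K]$ and put $z=z_k$.

\emph{The graphs $G_j$.} Let $A_j$ be the adjacency matrix of $G_j$. Without its hub, $G_j$ has spectral radius $d-2<z$. The Schur complement of $zI-A_j$ on the hub is
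\[
\sigma_j=\varphi(z)+(q-g_{4j})+(q-g_{6j})\asymp d^{-8\min(j,k)-1}.
\]
It is positive, so $zI-A_j$ is positive definite. The entry of $(zI-A_j)^{-1}e$ at the hub is
\[
\frac1{\sigma_j}\left(1+\frac{d-1}{z-d+2}+O(1/d)\right)\asymp\frac d{\sigma_j}.
\]
Its entry $f_j$ at $y_j$ is $a_{6j}$ times this number, plus a non-negative term of size $O(1/d)$. The first summand is of order $d^{2+8\min(j,k)-6j}$. Consequently
\begin{equation}\label{eq:dominance}
f_k\asymp d^{2k+2},\qquad f':=\max_{j\neq k}f_j=O(f_k/d^2).
\end{equation}
The diagonal entry of $(zI-A_j)^{-1}$ at $y_j$ is
\[
\gamma_j=g_{6j}+a_{6j}^2/\sigma_j\leq q+O(d^{-3})\leq2/d .
\]

\emph{Ports and probes.} In the system $(zI-A)u=e$, eliminate all nodes of the graphs $G_j$ other than the $y_j$. The remaining equations, for a port $c$ of class $j$ and a probe $v$, are
\[
u_{y_j}=f_j+\gamma_j\sum_{a=1}^Ku_{c_{j,a}},\qquad
zu_c=1+u_{y_j}+\sum_{\text{probes }v\sim c}u_v,\qquad
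zu_v=1+\sum_{c\sim v}u_c .
\]
The Schur complement has diagonal entries $1/\gamma_j$ or $z$, which are at least $d/2$. It has at most $K+1$ other nonzero entries in each row, all equal to $-1$. So it is positive definite, and hence so is $zI-A$. Thus $z>\rho(A)$ and $u>0$.

Let $\alpha$ be the largest value of $u$ on the ports of class $k$, let $\alpha'$ be the largest on the other ports, and let $\pi$ be the largest on the probes. Put $S=1+K\alpha'$. Each port is adjacent to $K$ probes, $K\gamma_j\leq1/50$, and $z-1/50\geq99K$. The equations therefore give
\[
99K\alpha\leq1+f_k+K\pi,\qquad 99K\alpha'\leq1+f'+K\pi,\qquad 99K\pi\leq\alpha+S .
\]
The last two inequalities imply $S\leq2+f'+\alpha/9000$. Inserting this in the first and using \eqref{eq:dominance}, we get $\alpha\leq2f_k/z$ for large $K$. Now set $f=f_k/z$. Again by \eqref{eq:dominance},
\[
S\leq2+O(f/d)+f/4500\leq f/100
\]
for large $K$. This is the second condition in \eqref{eq:selective}. The first holds because $u_c\geq u_{y_k}/z\geq f$ for every port $c$ of class $k$.
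\end{proof}

\subsection{Weighted graphs and directed graphs}

With arbitrary weights, a clique and its two paths can be replaced by a single node. With directed edges, walks of a given length can single out a port directly.

\begin{theorem}\label{thm:quadratic}
For all large $n$, the following graphs on $n$ nodes exist.
\begin{enumerate}
\item[(a)] A weighted undirected graph with loops, all of whose Katz subgraphs have $\Omega(n^2)$ edges, and all of whose ranking surrogates have $\Omega(n^2/\log n)$ nonzero entries.
\item[(b)] An unweighted directed graph, all of whose $\frac12$-walk sparsifiers have $\Omega(n^2)$ edges.
\end{enumerate}
\end{theorem}

\begin{proof}
In both parts we take $K$ proportional to $n$ and add isolated nodes if necessary.

(a) Let $\beta=1/(1200K)$. Take $K$ pairs of probes and $K$ ports. The port $c_j$ has class $j$ and a loop of weight $1-\beta^{3j}$. It is joined to one probe of each pair by an edge of weight $\beta^{2j}$. There are $3K$ nodes and $K^2$ bits. Let $z_k=1+\beta^{3k}$ and $b_j=\beta^{2j}/(\beta^{3j}+\beta^{3k})$. Eliminating the ports from $(z_kI-A)u=e$ leaves
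\[
z_ku_v=1+\sum_{j:\,c_j\sim v}b_j\Bigl(1+\beta^{2j}\sum_{\text{probes }v'\sim c_j}u_{v'}\Bigr),
\]
where the $j$th summand equals $A_{vc_j}u_{c_j}$. Since $b_j\beta^{2j}\leq\beta^j$, the coefficients of the unknowns on the right sum to at most $2K\beta<1$. So the Schur complement is positive definite, and $z_k>\rho(A)$.

Put $f=b_k=\beta^{-k}/2$. We have $b_j\leq\beta^{-j}$ for $j<k$, and $b_j\leq\beta^{2j-3k}$ for $j>k$. Hence $1+\sum_{j\neq k}b_j\leq8\beta f$. It follows that $u_v\leq(1+8\beta)f/(1-2K\beta)\leq2f$ on all probes. The sum in \eqref{eq:selective} is then at most $8\beta f+4K\beta f\leq f/100$, while a summand of class $k$ is at least $f$. The graph is selective for every choice of the bits, and Lemma \ref{lem:probe} applies.

(b) Take a directed path $c_K\to\dots\to c_1$, and join $c_1$ to $100K$ sinks. Add $K$ further nodes, each with an edge to every $c_j$. For $k\in[K]$ we have $w_{c_k}(k)=100K$, and $w_{c_j}(k)\leq1$ for $j\neq k$. So each further node $v$ satisfies $100K\leq w_v(k+1)\leq101K$. In a $\frac12$-walk sparsifier,
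\[
50K\wA_{vc_k}\leq\wA_{vc_k}\ww_{c_k}(k)\leq\ww_v(k+1)\leq152K ,
\]
and so $\wA_{vc_k}\leq4$ for every $k$. If the edge $v\to c_k$ were missing, we would have $\ww_v(k+1)\leq6K<50K$, which is impossible. Thus all $K^2$ of these edges are present.
\end{proof}

\section{Conclusions}

For unweighted undirected networks, we have determined the worst-case number of edges that a reweighted subgraph needs in order to reproduce all walk counts. It is of order $n^{3/2}$, for every relative accuracy between $1/2$ and $\exp(-n^{1/4})$. Katz centrality alone already requires this many edges. Allowing complements, negative parameters, signed weights or extra nodes, and asking only for the Katz rankings, saves at most a logarithmic factor.

Our constants are large, and we make no claim that the subgraph can be found quickly or stably in floating point arithmetic. A fast construction remains open. So does the correct dependence on the weights, between the case of bounded weight ratio in Corollary \ref{cor:main} and the exponentially small weights used in Theorem \ref{thm:quadratic}.

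\end{document}
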